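# Last-Iterate Aggregation of Arbitrary Regression Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $M$ regression algorithms trained on the same $n$ observations, we ask how closely one estimator can match the risk that the best of them has at that sample size. For $M$ fixed functions the additive price is of order $(\ln M)/n$. For arbitrary algorithms, with no stability or linearity assumption, we show that it is of order $\min\{1,(\ln M)/\sqrt n\}$. This holds for iid data with a bounded regression function and Gaussian noise of fixed variance. The upper bound is attained by an explicit variant of exponential weighting that calls the algorithms as black boxes. The lower bound applies to all estimators, and the two bounds also agree in their dependence on the noise level. In a model with zero-inflated responses, the same price remains under any leading constant. For fixed design and Gaussian noise of known variance $\sigma^2$, the price is asymptotically $\sigma^2(\ln M)/\sqrt{\pi n}$ when $M\to\infty$ and $\ln M=o(\sqrt n)$.

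## 1. Introduction

A standard way to tune a nonparametric estimator is to run several versions of it and combine them. Let $D_n$ consist of $n$ iid pairs with law $P$, where

$$Y_i=m(X_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid X_i]=0. \tag{1.1}$$

A *learner* is any measurable rule that turns $D_n$ into a function $\widehat m(\cdot\,;D_n)$. Its risk is

$$R(\widehat m,P)=\mathbb E\big(\widehat m(X;D_n)-m(X)\big)^2, \tag{1.2}$$

where $X$ is a fresh covariate. Given $M\ge2$ learners, one would like an estimator $\widetilde m$ with

$$R(\widetilde m,P)\le\min_{k\le M}R(\widehat m_k,P)+\delta. \tag{1.3}$$

Both sides use the same $n$ observations. When the data arrive sequentially, (1.3) compares the current aggregate with the current, or last, iterates of the learners.

Gu & Lafferty (2012, equation (4.5)) pose this inequality for sequential local polynomial estimators. Their Theorem 4.1 states it for exponential weights, with $\delta$ of order $(\ln M)/n$, and refers to Yang (2004) for the argument. Yang's bound needs little beyond boundedness of the learners, but it controls the risk averaged over times $1,\dots,n$. The distinction matters. Suppose that $m\equiv1$, and that two learners output $0$ before time $n$ and output $1$ and $-1$ at time $n$. Exponential weighting gives them equal weight, and its remainder in (1.3) is $1$. Cross-validation cannot tell them apart either. It is therefore not clear that (1.3) can hold for general learners with any $\delta$ tending to zero.

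This paper determines the best possible remainder. For a set $\mathcal P$ of distributions and a leading constant $C\ge1$, define

$$\delta_C(\mathcal P)=\sup_{\widehat m_1,\dots,\widehat m_M}\ \inf_{\widetilde m}\ \sup_{P\in\mathcal P}\Big[R(\widetilde m,P)-C\min_kR(\widehat m_k,P)\Big]. \tag{1.4}$$

The estimator $\widetilde m$ may be randomized and may depend on the learners in any way. For Gaussian noise, with the variance and a bound on $|m|$ held fixed, we prove that

$$\delta_1\asymp\min\Big\{1,\frac{\ln M}{\sqrt n}\Big\}.$$

Thus arbitrary learners can be aggregated without giving up any training data, and the price is that of a validation sample of size $\sqrt n$. Noise is what makes this possible: for fixed $n$, the price is of constant order as the variance tends to zero. The lower bound also shows that boundedness and moment conditions alone cannot yield the remainder stated by Gu and Lafferty. We do not decide their statement for their particular learners.

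The rate $(\ln M)/n$ for fixed functions is classical (Tsybakov, 2003; Catoni, 2004; Juditsky et al., 2008); see Høgsgaard et al. (2026) for recent developments. Applying it to learners requires sample splitting, and the resulting inequalities, including those for cross-validation (van der Vaart et al., 2006), compare with the risk at a smaller sample size. Online analyses bound cumulative loss (Yang, 2004; Liautaud et al., 2025). The lag of cumulative scores behind current performance is the catch-up phenomenon of van Erven et al. (2012), and Zhang & Lei (2023) select among online learners under stability conditions. Luo & Barber (2024) prove limits on testing the risk of a black-box learner.

The closest results concern Gaussian regression with fixed design. There (1.3) holds with remainder of order $(\ln M)/n$ for projections and for broad classes of affine estimators (Leung & Barron, 2006; Dalalyan & Salmon, 2012; Bellec, 2018). Bellec & Zhang (2021) treat Lipschitz estimators. Baraud et al. (2014) allow arbitrary estimators, with a leading constant above one and a penalty that depends on their approximation by given linear spaces. We know of no earlier bound of the form (1.3) that is uniform over all learners.

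Section 2 describes the algorithm. Section 3 proves the oracle inequality (Theorem 3.1) and its optimality under Gaussian noise (Theorem 3.2). Section 4 treats leading constants larger than one and finds the exact constant for fixed design. The remaining proofs are in the appendix.

## 2. Exponential Weighting with Placeholder Responses

The covariates may lie in any measurable space and have any distribution. We make two assumptions, in which $A,\sigma,\chi>0$ and $Q$ are known.

**(A1)** $|m|\le A$, and $\mathbb E[e^{t\epsilon}\mid X]\le e^{t^2\sigma^2/2}$ for all real $t$.

**(A2)** The distribution $Q$ on $\mathbb R$ has a density $q(x,\cdot)$ with respect to the law of $Y$ given $X=x$, and $\mathbb E(q(X,Y)-1)^2\le\chi^2$.

Assumption (A2) says that a draw from $Q$ is a plausible response. For $N(0,\sigma^2)$ noise one can take $Q=N(0,\sigma^2)$ and $\chi^2=e^{A^2/\sigma^2}-1$. We clip the learners to $[-A,A]$, which can only lower their risks.

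### 2.1. Validation at a constant sample size

Sequential validation reveals responses one at a time, and scores each learner on a response before training on it. The training set grows, so a learner can behave differently at the last step. We keep the size of the training set equal to $n$ by filling in the unrevealed responses with placeholders drawn from $Q$.

A placeholder at a random position is hard to detect. Let $S$ be a list of $n+1$ iid pairs, and let $S'$ be obtained by replacing a uniformly chosen response with a draw from $Q$. The law of $S'$ has density

$$\Lambda(S)=\frac1{n+1}\sum_{i=1}^{n+1}q(X_i,Y_i) \tag{2.1}$$

with respect to the law of $S$. Consequently

$$\mathbb E\big(\sqrt{\Lambda(S)}-1\big)^2\le\mathbb E\big(\Lambda(S)-1\big)^2\le\frac{\chi^2}{n}. \tag{2.2}$$

The same effect underlies privacy amplification by shuffling (Balle et al., 2019) and sample amplification (Axelrod et al., 2020). Here it implies that the weights before and after the last validation step have nearly the same distribution. We use this in place of the sum over time in the usual regret analysis.

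### 2.2. The algorithm

A small change of distribution can have a large effect on the mean of a log-weight that is very negative. We therefore shrink the log-weights at each step, in the spirit of the tracking algorithms of Herbster & Warmuth (1998). Set

$$L=2+\ln M,\qquad \eta=\frac1{16A^2+2\sigma^2},\qquad \rho=\min\Big\{\frac12,\frac{\chi}{\sqrt n}\Big\},\qquad\gamma=\frac\rho L .$$

For a positive probability vector $w$, define

$$\psi(t)=\frac t{1+\gamma t},\qquad F(w)_k=\frac{e^{-\psi(-\ln w_k)}}{\mathcal N(w)},\qquad \mathcal N(w)=\sum_{j=1}^Me^{-\psi(-\ln w_j)}. \tag{2.3}$$

Write $S^{-i}$ for the list $S$ with its $i$th pair deleted. All random draws below are independent.

> **Algorithm 1.**
>
> **Weights**$(S)$, for a list $S=((x_i,y_i))_{i\le n+1}$:
> 1. With probability $\rho$, return $(1/M,\dots,1/M)$.
> 2. Otherwise draw $I$ uniformly from $\{1,\dots,n+1\}$ and $\widetilde Y\sim Q$. Form $S'$ by replacing $y_I$ with $\widetilde Y$.
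> 3. Compute $v=F(\textbf{Weights}(S'))$.
> 4. Return the probability vector $w_k\propto v_k\exp\{-\eta(y_I-\widehat m_k(x_I;S^{-I}))^2\}$.
>
> **Predict**$(x)$:
> 1. Draw $I$ and $\widetilde Y$ as above. Form $S'$ by inserting $(x,\widetilde Y)$ into $D_n$ at position $I$.
> 2. Compute $v=F(\textbf{Weights}(S'))$.
> 3. Return $\widetilde m(x)=\sum_kv_k\,\widehat m_k(x;D_n)$.

The output is a convex combination of the learners fitted to the original data. The depth of the recursion is geometric, so a prediction requires at most $1/\rho=\max\{2,\sqrt n/\chi\}$ fits of each learner in expectation. The learners may depend on the order of the observations.

The weights depend on $x$. If unlabeled covariates are available, both routines can give the placeholder a fresh covariate as well. One set of weights then serves for every $x$, and the analysis below is unchanged.

## 3. Risk Analysis

We first bound the risk of Algorithm 1, and then show that under Gaussian noise no estimator has a remainder of smaller order.

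### 3.1. The Oracle Inequality

We use two properties of the map (2.3).

**Lemma 3.1.** *Let $0<\gamma\le1/(2L)$. For all $t,\lambda\ge0$ and every positive probability vector $w$,*

$$\lambda\psi(t)\le t+\frac{(\sqrt\lambda-1)^2}{\gamma},\qquad\qquad\ln\mathcal N(w)\le5\gamma L^2 .$$

The proof is in Section A.1.

**Theorem 3.1.** *Under (A1) and (A2), for every $n\ge1$ and any $M$ learners, Algorithm 1 satisfies*

$$R(\widetilde m,P)\le\min_kR(\widehat m_k,P)+8\,(16A^2+2\sigma^2)\,\chi\,\frac{2+\ln M}{\sqrt n}. \tag{3.1}$$

*Proof.* If $\chi/\sqrt n>1/2$, the remainder exceeds $4A^2\ge R(\widetilde m,P)$. So assume that $\rho=\chi/\sqrt n$. Fix $k$, and let $\Delta=R(\widetilde m,P)-R(\widehat m_k,P)$.

Run **Weights** on a list $S$ of $n+1$ iid pairs, call the output $w$, and put $\phi=\mathbb E[-\ln w_k]\ge0$. Let $\mathbb E'$ denote expectation given that this call does not stop at step 1. On that event define

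$$f_j=\widehat m_j(X_I;S^{-I}),\qquad \bar f=\sum_jv_jf_j,\qquad\ell_j=(Y_I-f_j)^2,\qquad\bar\ell=(Y_I-\bar f)^2 .$$

The tuple $(S^{-I},X_I,I,\widetilde Y)$ has the same law as $(D_n,X,I,\widetilde Y)$ in **Predict**$(X)$. Moreover, $v$ and the $f_j$ do not use $Y_I$. Hence $\mathbb E'[\bar\ell-\ell_k]=\Delta$. Step 4 gives

$$-\ln w_k=-\ln v_k-\eta(\bar\ell-\ell_k)+\ln\sum_jv_je^{-\eta(\ell_j-\bar\ell)}. \tag{3.2}$$

Since $\psi\le1/\gamma$, we have $-\ln w_k\le1/\gamma+5\gamma L^2+\eta\ell_k$, so $\phi$ is finite.

The last term of (3.2) has nonpositive mean, by a standard calculation (Juditsky et al., 2008). Put $u_j=f_j-\bar f$ and $t_j=2\eta u_j(m(X_I)-\bar f)$. Then

$$-\eta(\ell_j-\bar\ell)=t_j-\eta u_j^2+2\eta u_j\epsilon_I,\qquad |t_j|\le\tfrac12,\qquad t_j^2\le16\eta^2A^2u_j^2=(\eta-2\eta^2\sigma^2)u_j^2 .$$

Integrating over $\epsilon_I$ and using (A1), the conditional mean of $e^{-\eta(\ell_j-\bar\ell)}$ is at most $e^{t_j-t_j^2}\le1+t_j$. As $\sum_jv_jt_j=0$, the claim follows from Jensen's inequality. We conclude that

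$$\phi\le\rho\ln M+(1-\rho)\big(\mathbb E'[-\ln v_k]-\eta\Delta\big). \tag{3.3}$$

Next let $w'$ be the output of the inner call, so that $v=F(w')$. The vectors $w'$ and $w$ are produced by the same randomized routine, applied to $S'$ and to $S$. By (2.1), (2.2) and Lemma 3.1,

$$\begin{aligned}\mathbb E'[-\ln v_k]&\le\mathbb E'\,\psi(-\ln w'_k)+5\gamma L^2\\&=\mathbb E\big[\Lambda(S)\,\psi(-\ln w_k)\big]+5\gamma L^2\le\phi+\frac{\chi^2}{n\gamma}+5\gamma L^2 .\end{aligned}$$

Substitute this into (3.3) and drop the term $\rho\phi\ge0$. Since $\rho\le1/2$ and $\gamma=\rho/L$,

$$\eta\Delta\le2\rho L+\frac{\chi^2L}{n\rho}+5\rho L=\frac{8\chi L}{\sqrt n}.\qquad\square$$

### 3.2. Optimality Under Gaussian Noise

Let $\mathcal G(A,\sigma)$ be the model in which $X$ is uniform on $[0,1]$, $|m|\le A$, and the noise is $N(0,\sigma^2)$, independent of $X$.

The lower bound uses a random list of candidate regression functions. The Bayes risk passes from small to large as the logarithm of the list size crosses a window of width about $\sqrt n$. This is the dispersion phenomenon of channel coding (Polyanskiy et al., 2010); see Niles-Weed & Zadik (2020) for such transitions in estimation. Each learner will know a fraction $1/M$ of the list, which moves it a distance $\ln M$ through the window.

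The following lemma is a form of the standard random coding bounds. Let $\theta_1,\dots,\theta_J$ be iid. Given these, let $\mathbf Y$ have a positive density $p(\cdot\mid\theta_1)$, and let $p(\cdot)$ be its marginal density. Define

$$\imath_j=\ln\frac{p(\mathbf Y\mid\theta_j)}{p(\mathbf Y)},\qquad Z=\sum_{j\le J}e^{\imath_j},\qquad p_j=\frac{e^{\imath_j}}Z .$$

**Lemma 3.2.** *For every $t>0$, we have $\mathbb P(Z\le Je^{-t})\le e^{-t}$ and*

$$\mathbb P(\imath_1\le\ln J-t)-e^{-t}\le\mathbb E(1-p_1)\le\mathbb P(\imath_1\le\ln J+t)+e^{-t}.$$

The proof is in Section A.1.

**Theorem 3.2.** *Let $\nu(s)=s^2$ for $s\le1$ and $\nu(s)=s^{-1}e^{-s^2/2}$ for $s>1$. For all $n\ge1$, $M\ge2$ and $A,\sigma>0$,*

$$\delta_1(\mathcal G(A,\sigma))\asymp A^2\min\Big\{1,\frac{\ln M}{\sqrt{n\,\nu(A/\sigma)}}\Big\},$$

*with absolute constants in both directions. Algorithm 1 attains the upper bound for a suitable $Q$.*

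*Proof.* Write $s=A/\sigma$.

*Upper bound.* For $s\le1$, take $Q=N(0,\sigma^2)$ and $\chi^2=2s^2\ge e^{s^2}-1$. For $s>1$, take $Q$ uniform on $[-\sigma/s,\sigma/s]$. On this interval $(y-m(x))^2/\sigma^2\le s^2+3$, so $q\le6se^{s^2/2}$, and we may take $\chi^2=6se^{s^2/2}$. In both cases the claim follows from (3.1) and the trivial bound $4A^2$.

*Lower bound.* Fix $\varepsilon\in(0,1/6)$ and divide $[0,1]$ into at least $(n+1)^2/\varepsilon$ equal cells. Draw functions $m_1,m_2,\dots$ whose values on the cells are independent and uniform on $\{-A,A\}$. Let $\mathcal B(J)$ be the Bayes risk of the uniform prior on $m_1,\dots,m_J$, averaged over the draw of the list. Note that $\mathcal B(1)=0$.

Split a list of $JM$ functions into $M$ blocks of size $J$, and let learner $k$ be the posterior mean for the uniform prior on block $k$. In (1.4), bound the supremum over $P$ from below by the average over the list. For each function, bound the minimum over $k$ by the risk of the learner of its own block. Averaging over lists gives

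$$\delta_C(\mathcal G(A,\sigma))\ge\mathcal B(JM)-C\,\mathcal B(J)\qquad\text{for every }J\ge1. \tag{3.4}$$

To evaluate $\mathcal B(J)$, we may assume by symmetry that $m_1$ is the true function. Condition on $X_1,\dots,X_n,X$. With probability at least $1-\varepsilon$ these lie in distinct cells. In that case the vectors $\theta_j=(m_j(X_i))_{i\le n}$ are iid uniform on $\{-A,A\}^n$, and the values $m_j(X)$ are iid and independent of these vectors and of the responses. The posterior mean is $\sum_jp_jm_j(X)$. By orthogonality its mean squared error is

$$\mathbb E\Big[m_1(X)\Big(m_1(X)-\sum_jp_jm_j(X)\Big)\Big]=A^2\,\mathbb E(1-p_1).$$

For any other configuration of covariates the conditional error lies in $[0,A^2]$. Thus $\mathcal B(J)/A^2$ is within $\varepsilon$ of $\mathbb E(1-p_1)$.

Here $\imath_1$ is a sum of $n$ independent copies of $\ln2-\ln(1+e^{-\zeta})$, with $\zeta\sim N(2s^2,4s^2)$. Let $\kappa$ and $V$ be the mean and variance of one copy, and put $b=\sqrt{nV/\varepsilon}+\ln(1/\varepsilon)$. Lemma 3.2 with $t=\ln(1/\varepsilon)$ and Chebyshev's inequality give

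$$\mathcal B(J)\le3\varepsilon A^2\ \text{ if }\ln J\le n\kappa-b,\qquad\mathcal B(J)\ge(1-3\varepsilon)A^2\ \text{ if }\ln J\ge n\kappa+b .$$

Take $J_0=\max\{1,\lfloor e^{n\kappa-b}\rfloor\}$ and $\tau=\lceil(2b+1)/\ln M\rceil$. Then

$$\mathcal B(J_0)\le3\varepsilon A^2,\qquad\mathcal B(J_0M^\tau)\ge(1-3\varepsilon)A^2. \tag{3.5}$$

With $\varepsilon=1/12$, one of the $\tau$ increments $\mathcal B(J_0M^{i+1})-\mathcal B(J_0M^i)$ is at least $A^2/(2\tau)$. By (3.4),

$$\delta_1(\mathcal G(A,\sigma))\ge\frac{A^2}2\cdot\frac{\ln M}{7\sqrt{nV}+6+\ln M}.$$

It remains to show that $V=O(\nu(s))$. The map $z\mapsto\ln(1+e^{-z})$ is 1-Lipschitz, so $V\le\operatorname{Var}\zeta=4s^2$. Also, the density of $\zeta$ at $z$ is at most $s^{-1}e^{-s^2/2}e^{z/2}$. Hence

$$V\le s^{-1}e^{-s^2/2}\int_{\mathbb R} e^{z/2}\ln^2(1+e^{-z})\,dz,$$

and the integral is finite. $\square$

The learners in this proof are Bayes rules and are symmetric in the observations. The theorem also shows that some condition like (A2) is needed, since the remainder is of order $A^2$ once $n\nu(A/\sigma)\le1$.

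## 4. Extensions

We consider two further questions: whether a larger leading constant restores the fast rate, and whether the optimal remainder can be computed exactly.

### 4.1. Larger leading constants

For adaptation to smoothness, an oracle inequality with any constant $C$ would suffice. The next result shows that under (A1) and (A2), allowing $C>1$ does not change the order of the remainder.

Let $\mathcal Z$ be the zero-inflated model in which $X$ is uniform on $[0,1]$, $|m|\le1$, and $Y$ equals $2m(X)$ or $0$ according to an independent fair coin. It satisfies both assumptions with $A=\sigma=\chi=1$ and $Q$ the point mass at zero.

**Theorem 4.1.**

*(a) Let $n^{-1}\le r\le n^{-1/2}$. There are a finite set $\mathcal P\subset\mathcal Z$ and two learners such that $\min_kR(\widehat m_k,P)\le r$ for all $P\in\mathcal P$, while every estimator satisfies*

$$\max_{P\in\mathcal P}R(\widetilde m,P)\ge\frac{\sqrt r}{50\,n^{1/4}}.$$

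*(b) For every $C\ge1$, $M\ge2$ and $n\ge n_0(C)$, we have $\delta_C(\mathcal Z)\asymp\min\{1,(\ln M)/\sqrt n\}$, with constants depending only on $C$.*

*(c) For every $C\ge1$ there is $c>0$ such that $\delta_C(\mathcal G(A,\sigma))\ge c\min\{A^2,\sigma^2(\ln M)^2/n\}$ whenever $M\ge M_0(C)$.*

The proof is in Section A.2. By part (a), aggregation need not even preserve the rate of convergence. One of two learners may always have risk at most $n^{-4/5}$, while every estimator has worst-case risk at least of order $n^{-13/20}$.

Parts (a) and (b) use the fact that nonzero responses are exact. For Gaussian noise, part (c) rules out the remainder $(\ln M)/n$ under any leading constant, but leaves a gap to the upper bound.

### 4.2. Fixed design and the exact constant

Now let $\mathbf Y=\theta+\sigma\xi$, where $\theta\in\mathbb R^n$ is the vector of regression values, $\xi\sim N(0,I_n)$, and $\sigma$ is known. The risk is $R(\widehat\theta,\theta)=n^{-1}\mathbb E\|\widehat\theta(\mathbf Y)-\theta\|^2$. No boundedness is assumed.

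**Theorem 4.2.** *For any measurable estimators $\widehat\theta_1,\dots,\widehat\theta_M$ there is an estimator $\widetilde\theta$ such that*

$$R(\widetilde\theta,\theta)\le\min_kR(\widehat\theta_k,\theta)+\sigma^2\,\frac{\ln M+2\sqrt\pi}{\sqrt{\pi n}}\qquad\text{for all }\theta\in\mathbb R^n. \tag{4.1}$$

*Conversely, if $n\to\infty$, $M\ge2$ and $\ln M=o(\sqrt n)$, there are estimators for which the remainder cannot be smaller than $(1-o(1))\,\sigma^2(\ln M)/\sqrt{\pi n}$.*

The two bounds agree asymptotically when also $M\to\infty$. The proof is in Section A.3. Unlike Theorem 3.1, the upper bound is an existence result.

## 5. Summary and Conclusions

We studied oracle inequalities in which the aggregate and the learners use the same observations. For bounded regression with Gaussian noise of fixed variance, the optimal remainder with leading constant one is of order $\min\{1,(\ln M)/\sqrt n\}$. It is attained by exponential weighting with placeholder responses, with no assumption on the learners. For zero-inflated responses the same order is optimal under any leading constant. For Gaussian fixed design we found the exact constant when $M\to\infty$ and $\ln M=o(\sqrt n)$.

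Two questions remain open. For Gaussian noise, large $M$ and a leading constant above one, the optimal remainder lies between $(\ln M)^2/n$ and $(\ln M)/\sqrt n$ in the range $\ln M\le\sqrt n$. We also do not know whether order $\sqrt n$ refits of the learners are necessary.

## A. Proofs

### A.1. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* With $z=1+\gamma t$,

$$\gamma\big(\lambda\psi(t)-t\big)=\lambda+1-\lambda/z-z\le(\sqrt\lambda-1)^2,$$

which is the first claim. For the second, note that $0\le t-\psi(t)\le\gamma t^2$, and that $t^2e^{-t/2}$ decreases for $t\ge4$. There are three cases.

- If $t\le2L$, then $e^{-\psi(t)}\le e^{4\gamma L^2}e^{-t}$.
- If $2L<t\le1/\gamma$, then $\psi(t)\ge t/2$, so $e^{-\psi(t)}-e^{-t}\le\gamma t^2e^{-t/2}\le4\gamma L^2e^{-L}$.
- If $t>1/\gamma$, then $e^{-\psi(t)}\le e^{-1/(2\gamma)}\le\gamma\cdot\gamma^{-2}e^{-1/(2\gamma)}\le4\gamma L^2e^{-L}$.

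Sum over $t=-\ln w_j$ and use $Me^{-L}=e^{-2}$. This gives $\mathcal N(w)\le e^{4\gamma L^2}+\gamma L^2\le e^{5\gamma L^2}$. $\square$

*Proof of Lemma 3.2.* For $j\ge2$ we have $\mathbb E[e^{\imath_j}\mid\theta_1,\mathbf Y]=1$. Thus $\mathbb E[1-p_1\mid\theta_1,\mathbf Y]\le\min\{1,Je^{-\imath_1}\}$, which gives the upper bound.

Let $\mathbb P_0$ be the law under which $\mathbf Y\sim p$ is independent of the $\theta_j$. Then $d\mathbb P/d\mathbb P_0=e^{\imath_1}$, and the $\imath_j$ are exchangeable under $\mathbb P_0$. Therefore

$$\mathbb E[p_1;\ \imath_1\le\ln J-t]\le Je^{-t}\,\mathbb E_0p_1=e^{-t},$$

which gives the lower bound. In the same way, $\mathbb P(Z\le Je^{-t})=\mathbb E_0[Z/J;\ Z\le Je^{-t}]\le e^{-t}$. $\square$

### A.2. Proof of Theorem 4.1

The construction for (a) and (b) is inspired by the random monotone formulas of Talagrand (1996). Let $0<\mu\le n^{-1/2}$, and let $T_1,\dots,T_J\subset[0,1]$ be independent events of Lebesgue measure $\mu$. For $\omega\in\{0,1\}^J$ define

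$$m_\omega(x)=\frac12\,(-1)^{\sum_{l:\,x\in T_l}\omega_l}\Big(1+\sum_{l:\,x\in T_l}\omega_l2^{-l}\Big).$$

Then $1/2\le|m_\omega|<1$. A nonzero response at $x$ reveals exactly the bits $\omega_l$ with $x\in T_l$, and a zero response reveals nothing.

Let $U$ be the set of indices of unrevealed bits. Its law does not depend on $\omega$, and $\lambda:=\mathbb E|U|=J(1-\mu/2)^n$. One observation leaves two given bits unrevealed with probability $(1-\mu/2)^2+\mu^2/4\le(1-\mu/2)^2(1+\mu^2)$. Hence

$$\mathbb E\,|U|(|U|-1)\le\lambda^2e^{n\mu^2}\le e\lambda^2. \tag{A.1}$$

*Risk of any estimator.* Give $\omega$ the uniform prior, and let $N$ count the $l\in U$ with $X\in T_l$. If $N\ge1$, the sign of $m_\omega(X)$ is a fair coin given the data and $X$, so the posterior variance is at least $1/4$. We have $\mathbb EN=\mu\lambda$ and $\mathbb EN^2\le\mu\lambda+e\mu^2\lambda^2$. If $\mu\lambda\le1$, the inequality $\mathbb P(N\ge1)\ge(\mathbb EN)^2/\mathbb EN^2$ shows that every estimator has risk at least

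$$\frac{\mu\lambda}{4(1+e)}\ge\frac{\mu\lambda}{15} \tag{A.2}$$

at some $\omega$.

*The learners.* Fix an $h\times J$ matrix $H$ over $\mathbb F_2$. Learner $k\in\mathbb F_2^h$ considers all $\omega'$ that agree with the revealed bits and satisfy $H\omega'=k$. It predicts their common value $m_{\omega'}(x)$ if there is one, and $0$ otherwise.

Call $l\in U$ *ambiguous* if column $l$ of $H$ lies in the span of the other columns indexed by $U$. Learner $k=H\omega$ can err at $x$ only if $x\in T_l$ for an ambiguous $l$, and its squared error is at most one. For every $\omega$, its risk is therefore at most

$$\mu\,\mathbb E\,\#\{l\in U:\ l\text{ is ambiguous}\}. \tag{A.3}$$

*Part (a).* Take $\mu=n^{-1/2}$ and $H=(1,\dots,1)$. Ambiguity requires $|U|\ge2$, so by (A.1) the bound (A.3) is at most $e\mu\lambda^2$. Put $\lambda_0=(r\sqrt n/e)^{1/2}\le1$. Since $r\ge1/n$ and $e^x\ge ex$,

$$\lambda_0\ge e^{-\sqrt n/2}\ge(1-\mu/2)^n .$$

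We can thus choose $J$ so that $\lambda_0/2\le\lambda\le\lambda_0$. Then $e\mu\lambda^2\le r$, while (A.2) is at least $\lambda_0/(30\sqrt n)\ge\sqrt r\,n^{-1/4}/50$.

*Part (b).* The upper bound follows from Theorem 3.1. For the lower bound let $h=\lfloor\log_2M\rfloor$, and first suppose that $h\ge h_0$, where $h_0\ge8$ will depend only on $C$. Take $\mu=c/\max\{\sqrt n,h\}$ with $c\le1$, and choose $J$ so that $h/8\le\lambda\le h/4$. Then $\mu\lambda\le1$.

If $H$ is uniformly random, then given $U$, each $l\in U$ is ambiguous with probability at most $2^{|U|-h}$. This is at most $2^{-h/2}$ when $|U|\le2\lambda$. When $|U|>2\lambda$ we use $|U|\le2(|U|-\lambda)^2/\lambda$. By (A.1), $\operatorname{Var}|U|\le\lambda+2c^2\lambda^2$. So for some $H$, (A.3) is at most

$$\mu\lambda\big(2^{-h/2}+2/\lambda+4c^2\big).$$

Choose $c$ small and $h_0$ large, so that the bracket is at most $1/(30C)$. Repeating a learner if $2^h<M$, we obtain from (A.2)

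$$\delta_C(\mathcal Z)\ge\frac{\mu\lambda}{30}\ge\frac c{240}\min\Big\{1,\frac h{\sqrt n}\Big\}.$$

If $h<h_0$, apply (a) with $r=(100C)^{-2}n^{-1/2}$, which is allowed when $n\ge(100C)^4$. This gives $\delta_C(\mathcal Z)\ge10^{-4}/(C\sqrt n)$, which suffices because $\ln M$ is bounded in terms of $C$.

*Part (c).* Run the lower bound argument of Theorem 3.2 with $\varepsilon=1/(6(C+1))$, and with the amplitude $A$ replaced by

$$a=\min\Big\{A,\ \frac{\sigma\sqrt\varepsilon\,\ln M}{8\sqrt n}\Big\}.$$

Since $V\le4a^2/\sigma^2$, we have $2b+1\le\frac12\ln M+2\ln(1/\varepsilon)+1\le\ln M$ for $M\ge M_0(C)$. Thus $\tau=1$, and (3.4) and (3.5) give $\delta_C\ge(1-3\varepsilon-3C\varepsilon)a^2=a^2/2$. $\square$

### A.3. Proof of Theorem 4.2

By scaling, assume that $\sigma=1$.

*Upper bound.* Let $r(\theta)=\min_kR(\widehat\theta_k,\theta)$, and let $\delta$ be the remainder in (4.1). Only points with $r(\theta)<\infty$ matter. Take a prior supported on finitely many such points, and let $K=K(\theta)$ be an index attaining the minimum. For each $k$ of positive prior probability, put

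$$\Phi_k(y)=-\ln\mathbb P(K=k\mid\mathbf Y=y)\ge0 .$$

This is a difference of two log-partition functions. Its first and second derivatives are bounded, and

$$\nabla^2\Phi_k(y)=\operatorname{Cov}(\theta\mid\mathbf Y=y)-\operatorname{Cov}(\theta\mid\mathbf Y=y,K=k).$$

Write $\Phi=\Phi_K(\mathbf Y)$. Taking traces and integrating by parts twice in $\xi$ gives

$$\mathbb E\|\theta-\mathbb E[\theta\mid\mathbf Y]\|^2-\mathbb E\|\theta-\mathbb E[\theta\mid\mathbf Y,K]\|^2=\mathbb E\big[(\|\xi\|^2-n)\,\Phi\big]. \tag{A.4}$$

Since $\mathbb Ee^{\Phi}\le M$, we have $\mathbb P(\Phi>\ln M+t)\le e^{-t}$, and so $\mathbb E(\Phi-\ln M)_+^2\le2$. By Stirling's bound,

$$\mathbb E(\|\xi\|^2-n)_+=\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\le\sqrt{n/\pi}.$$

As $\operatorname{Var}\|\xi\|^2=2n$, the Cauchy–Schwarz inequality bounds (A.4) by $\sqrt{n/\pi}\,\ln M+2\sqrt n=n\delta$. The second expectation on the left of (A.4) is at most $\mathbb E\|\theta-\widehat\theta_K(\mathbf Y)\|^2=n\,\mathbb Er(\theta)$. The Bayes risk is therefore at most $\mathbb Er(\theta)+\delta$.

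By the minimax theorem for finite parameter sets, for each finite set of points and each $\varepsilon>0$ some estimator has risk at most $r+\delta+\varepsilon$ on that set. Fix $\theta_0$ with $r(\theta_0)<\infty$, and regard estimators as elements of the Hilbert space $L^2(P_{\theta_0};\mathbb R^n)$. Each set

$$\{\widetilde\theta:\ R(\widetilde\theta,\theta)\le r(\theta)+\delta+\varepsilon\}$$

is convex. It is closed by Fatou's lemma and the equivalence of $P_\theta$ and $P_{\theta_0}$, and hence weakly closed. For $\theta=\theta_0$ it is weakly compact. These sets have the finite intersection property, so they have a common element, and this element satisfies (4.1).

*Lower bound.* Fix $B\ge1$ and draw $\theta_1,\theta_2,\dots$ independently and uniformly from $[-B,B]^n$. Define $\mathcal B(J)$ as in Section 3.2. The argument for (3.4) shows that, for each $J$, some $M$ estimators force a remainder of at least $\mathcal B(JM)-\mathcal B(J)$.

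Let $g(\mathbf Y)$ be the posterior mean under the uniform prior on the cube, and let $e_B$ be its Bayes risk per coordinate. Put $u_j=\theta_j-g(\mathbf Y)$. Orthogonality gives

$$n\,\mathcal B(J)=\mathbb E\big[(1-p_1)\|u_1\|^2\big]-\mathbb E\sum_{j\ge2}p_j\langle u_1,u_j\rangle .$$

For $j\ge2$, weighting by $e^{\imath_j}$ turns the law of $\theta_j$ into the posterior under the uniform prior on the cube. Under that law $u_j$ has independent centered coordinates bounded by $2B$. Hence

$$\mathbb E\big[e^{\imath_j}|\langle u_1,u_j\rangle|\ \big|\ \theta_1,\mathbf Y\big]\le4B^2\sqrt n .$$

Split according to whether $Z>Jn^{-1/4}$, and use $|\langle u_1,u_j\rangle|\le4B^2n$ and Lemma 3.2 on the complement. The cross term is then at most $8B^2n^{3/4}$ in absolute value. Also $\mathbb E\big|\|u_1\|^2/n-e_B\big|=O(n^{-1/2})$. Uniformly in $J$, it follows that

$$\mathcal B(J)=e_B\,\mathbb E(1-p_1)+O(n^{-1/4}). \tag{A.5}$$

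The variable $\imath_1$ is a sum of $n$ iid terms with mean $\kappa_B>0$ and variance $V_B\in(0,\infty)$. Fix $z>0$ and set

$$J_0=\big\lceil\exp\big(n\kappa_B-z\sqrt{nV_B}\big)\big\rceil,\qquad\tau=\big\lceil2z\sqrt{nV_B}/\ln M\big\rceil .$$

Since $\ln M=o(\sqrt n)$, Lemma 3.2 with $t=n^{1/4}$, the central limit theorem and (A.5) give

$$\mathcal B(J_0M^\tau)-\mathcal B(J_0)\longrightarrow e_B\,\mathbb P(|\xi_1|\le z).$$

One of the $\tau$ increments is thus at least

$$(1-o(1))\,e_B\,\frac{\mathbb P(|\xi_1|\le z)}{2z}\cdot\frac{\ln M}{\sqrt{nV_B}} . \tag{A.6}$$

Finally let $z\to0$ and $B\to\infty$. The ratio $\mathbb P(|\xi_1|\le z)/(2z)$ tends to $1/\sqrt{2\pi}$. Each coordinate of $g(\mathbf Y)-\mathbf Y$ tends to zero in probability, so $\liminf e_B\ge1$ by Fatou's lemma.

One term of $\imath_1$ equals a constant minus $\xi_1^2/2+\ln G_B(Y_1)$, where $G_B(y)=\int_{-B}^B\varphi(y-t)\,dt$ and $\varphi$ is the standard normal density. We have $\varphi(|\xi_1|+1)\le G_B(Y_1)\le1$, and $G_B(Y_1)\to1$ in probability. By dominated convergence $V_B\to\operatorname{Var}(\xi_1^2/2)=1/2$, which is the dispersion of the Gaussian channel without a power constraint (Ingber et al., 2013). The coefficient of $(\ln M)/\sqrt n$ in (A.6) can therefore be made arbitrarily close to $1/\sqrt\pi$. $\square$
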